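\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Q}{\mathsf{Q}}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{\LARGE \bf A Criterion for Pathwise Invertibility of Stochastic Hybrid Systems\\ with Additive Noise and Dimension-Varying Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper asks whether a reset that lowers the dimension of a stochastic hybrid system erases the past.
We call a system pathwise invertible if its present state and the record of its noise determine its initial state almost surely.
We consider independent additive isotropic noises, smooth guards, and arbitrary Borel resets into the interior of another mode, and we follow executions until they meet a reflecting boundary or their resets accumulate.
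For this class, invertibility is equivalent to two conditions at almost every guard point: the reset map paired with the unit normal of the guard is injective, and an explicit series diverges.
Neither condition involves the drift or the noise intensity.
Resets that spread the guard into a source density always violate the criterion, whereas resets to a single point can satisfy it.
For instance, collapsing the boundary of an $n$-dimensional ball to one point of a planar mode loses nothing for any $n$, and collapsing it to one point of an interval loses nothing exactly when $n\le 2$.
The proof rests on a formula for the probability flux through a guard conditional on the noise.
\end{abstract}

\section{Introduction}

A stochastic hybrid system diffuses within a mode until a discrete event moves it to another one~\cite{BL}.
When the events are triggered by guards, the probability density obeys a Fokker--Planck equation in which the flux leaving through each guard is reinjected by the reset map~\cite{BBF,KCL}.
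K.~C. and Lee~\cite{KL} formulated this equation for modes of different dimensions.
They showed that the reinjected flux may be a source density or a singular source, and that both occur for particles that merge and split.

These equations average over the noise, so they do not tell how much of the initial state survives along one realization.
For deterministic systems with smooth resets and transversal guards, the answer is a matter of rank.
A passage through a smaller mode merges trajectories, which is the basis of the exact model reduction of Burden, Revzen, and Sastry~\cite{BRS}.
One would expect the same in the presence of noise, even for an observer who has recorded the noise, because that record is independent of the initial state.

In this paper, we show that this expectation can fail, and we determine when it does.
Our setting has independent additive isotropic noises, smooth guards, and Borel resets into the interior of another mode.
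Executions are followed up to their first reflection or Zeno time.
The key observation is that the noise just before a reset stays in exactly one half-space, whose normal is the normal $N$ of the guard at the point of contact.
Given the noise, the time of a reset therefore reveals $N$, and a reset map $\Phi$ effectively transmits the pair $(\Phi,N)$.
We prove that the reset time can itself be recovered from a later state exactly when a series of Wiener type diverges (Theorem~\ref{thm:time}).
This leads to a necessary and sufficient condition for recovering the initial state (Theorem~\ref{thm:main}).
Both results use a version of the guard flux of~\cite{KL} that holds for a fixed realization of the noise (Theorem~\ref{thm:flux}).

To our knowledge, this question has not been considered before, but several of our tools have classical origins.
The uniqueness of the half-space is the phenomenon behind the smoothness of the Brownian convex hull~\cite{CHM}, and the logarithmic angular scale in our series appears in the work of Burdzy and San Martin~\cite{BSM}.
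Brownian excursions from smooth surfaces were compared with those from hyperplanes in~\cite{Bur}.
The use of potentials and energies to decide whether Brownian motion hits a space-time set, or maps a measure to one with a density, follows~\cite{Wat,Kah,KX}.
In those results the set or measure is given in advance.
Here it is generated by the noise of the preceding mode, and the curvature of the guard decides the critical case.

The criterion is illustrated with coalescing and splitting particles.
The model of~\cite{KL} is not invertible.
A variant in which two particles merge at a fixed point is invertible, although one of its modes has only one coordinate, and the same variant with three particles is not.

In summary, within the class above, loss of information at a reset is decided by the reset map and the Gauss map of the guard together, and a drop in dimension does not by itself imply such a loss.

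\section{Stochastic Hybrid Systems}

In this section, we specify the systems under study, in the notation of~\cite{KL}, and define invertibility.

\subsection{Modes, Guards, and Resets}

Let $\Q$ be a finite set of modes.
Mode $q$ has an open domain $\X_q\subset\Re^{n_q}$, $n_q\ge1$, on which
\begin{align}
dx=X_q(x)\,dt+\sigma_q\,dW_q. \label{eqn:sde}
\end{align}
Here $\sigma_q>0$ is constant, and $X_q$ is a smooth vector field on $\Re^{n_q}$ that is bounded together with its derivatives.
The standard Wiener processes $W_q$ run on a common clock, and they are independent of each other and of the initial state.
We write $W=(W_q)_{q\in\Q}$.

Since the noise is additive, \eqref{eqn:sde} can be solved on $\Re^{n_q}$ for each continuous noise path, forward or backward in time.
The resulting diffeomorphism from time $s$ to time $t$ is denoted by $\varphi^q_{s,t}$.
By Gronwall's inequality, its Lipschitz constant is at most $e^{C|t-s|}$.
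A curve $u\mapsto\varphi^q_{s,u}(x)$ is called a \emph{flow line}.

The guard $\G_q$ is a relatively open subset of $\partial\X_q$, near each point of which $\X_q$ is one side of a smooth hypersurface.
It has outward unit normal $N$ and surface measure $S$, and we assume $S(\G_q)<\infty$.
If $n_q=1$, then $S$ is the counting measure.
The reset $\Phi$ is a Borel map from $\G_q$ into the disjoint union of the domains $\X_r$ with $r\ne q$.
The part of $\G_q$ that is sent to mode $r$ is denoted by $\G_{qr}$.

\subsection{Hybrid Evolution and Invertibility}

The hybrid state $z_t=(x_t,q_t)$ starts inside one of the domains and follows a flow line until it leaves that domain.
If it leaves through the guard, then $\Phi$ is applied and a new sojourn begins.
Let $\tau_0=0$, let $\tau_1<\tau_2<\cdots$ be the successive exit times, and let $\xi_1,\xi_2,\ldots$ be the exit points.

We stop the execution at the time $\zeta$ at which it first meets one of the sets $\Gamma_q=\partial\X_q\setminus\G_q$, or at which its resets accumulate.
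The sets $\Gamma_q$ are reflecting in~\cite{KL}.
Reflection can merge trajectories on its own, and stopping there isolates the effect of the resets.

\begin{definition}
The system is \emph{pathwise invertible} if for every $t>0$ there is a Borel map $f_t$ such that, for every initial distribution,
\begin{align*}
z_0=f_t(z_t,W)\quad\text{almost surely on }\{t<\zeta\}.
\end{align*}
\end{definition}

Since $z_0$ and $W$ determine the execution, the whole past can then be recovered.

The criterion involves the following series.
For $x\in\G_{qr}$ and $j\ge1$, let
\begin{align}
U_j(x)&=\{x'\in\G_{qr}:\ |\Phi(x')-\Phi(x)|\le2^{-j},\ |N(x')-N(x)|\le1/j\},\nonumber\\
\Sigma(x)&=\sum_{j\ge1}2^{j(n_r-1)}\,S(U_j(x)). \label{eqn:series}
\end{align}
Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\section{Probability Flux Conditional on the Noise}\label{sec:flux}

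In this section, we compute when and where an uncertain initial state reaches the guard if the noise is known.
We work in one mode and omit its index.

\subsection{Record Times of the Noise}

For a unit vector $\theta$, times $0\le a\le s$, and a level $l>0$, define
\begin{align*}
D^a_s(\theta)=\max_{a\le u\le s}\theta\cdot(W_u-W_s),\qquad
T^a_l(\theta)=\inf\{s>a:\ \theta\cdot(W_s-W_a)=l\}.
\end{align*}
A time $s>0$ is a \emph{$\theta$-record} if $\theta\cdot(W_s-W_u)>0$ for all $u<s$ close enough to $s$.
Equivalently, $s=T^a_l(\theta)$ for some rational $a$ and some $l$.
The records carry the $\sigma$-finite measure
\begin{align*}
L^\theta(A)=\int_\Re\#\{s\in A:\ s\text{ is a $\theta$-record},\ \theta\cdot W_s=b\}\,db.
\end{align*}
For each $a$, its restriction to $\{T^a_l(\theta):l>0\}$ is the image of Lebesgue measure $dl$.

We use Williams' time reversal theorem~\cite[Ch.~VII, Cor.~4.6]{RY} in the following form.
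Let $R$ be a three-dimensional Bessel process started at $0$, let $\Lambda_l$ be its last passage time at $l$, and let $B$ be an independent Wiener process in $\theta^\perp$.
Then, for fixed $a,l,\theta$ and $T=T^a_l(\theta)$,
\begin{align}
(W_T-W_{T-v})_{0\le v\le T-a}\ \overset{\text{law}}{=}\ (V_v)_{0\le v\le\Lambda_l},\qquad V=R\,\theta+B. \label{eqn:williams}
\end{align}
By the Dvoretzky--Erd\H{o}s test~\cite{DE} and time inversion,
\begin{align}
R_v/v^{2/3}\to\infty\quad\text{almost surely as }v\downarrow0. \label{eqn:DE}
\end{align}

\subsection{Pathwise Flux Formula}

\begin{theorem}\label{thm:flux}
Consider one mode of the system in Section II.
Let the initial state have density $p_0$ on $\X$, and let $\tau$ be its exit time.
For almost every $W$, the following measures on $(0,\infty)\times\G$ are equal:
\begin{align}
\Prob(\tau\in ds,\ x_\tau\in dx\mid W)=\sigma\,\rho(s,x)\,L^{N(x)}(ds)\,dS(x), \label{eqn:flux}
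\end{align}
where $x_\tau$ is the exit point and
\begin{align*}
\rho(s,x)=p_0(\varphi_{s,0}(x))\,\det\nabla\varphi_{s,0}(x)\ \one\{\varphi_{s,u}(x)\in\X\text{ for }0\le u<s\}.
\end{align*}
\end{theorem}

\begin{proof}
By rescaling space, we may take $\sigma=1$.
Almost surely, $W$ is locally H\"older continuous with exponent $0.48$.
Let $h$ be the signed distance to $\partial\X$, positive inside, which is smooth near $\G$.
Suppose that a flow line $\gamma$ satisfies $\gamma_v=x-bN(x)$, with $x$ in a compact subset of $\G$.
For small $|b|$ and $|u-v|$, Taylor's formula gives
\begin{align}
|h(\gamma_u)-b+N(x)\cdot(W_u-W_v)|\le C\bigl(|u-v|+|W_u-W_v|^2\bigr). \label{eqn:taylor}
\end{align}

\emph{Step 1: Regular pairs.}
Call $(s,x)\in(a,\infty)\times\G$ \emph{$a$-regular} if, for all $u\in[a,s]$,
\begin{align}
N(x)\cdot(W_s-W_u)\ge(s-u)^{2/3},\qquad \operatorname{dist}(\varphi_{s,u}(x),\X^c)\ge(s-u)^{2/3}. \label{eqn:regular}
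\end{align}
We claim that both sides of \eqref{eqn:flux} are almost surely carried by pairs that are $a$-regular for some rational $a$.
By \eqref{eqn:taylor}, it suffices that one of $N(x)\cdot(W_s-W_u)$ and $h(\varphi_{s,u}(x))$, divided by $(s-u)^{2/3}$, tends to infinity as $u\uparrow s$.

For the right side, this follows from \eqref{eqn:williams}, \eqref{eqn:DE}, and Fubini's theorem.
For the left side, cover $\G$ by countably many open balls on whose closures $h$ is smooth.
From a rational time until $x_u$ leaves such a ball, $h(x_u)$ is a scalar Wiener process plus a bounded drift, by It\^o's formula and $|\nabla h|=1$.
Girsanov's theorem transfers the property given by \eqref{eqn:williams} and \eqref{eqn:DE} to its first zero.

\emph{Step 2: Reduction.}
Fix a rational $a$, and put $J(s,x)=\det\nabla\varphi_{s,a}(x)$.
Start flow lines at time $a$ from Lebesgue measure on $\X$, and let $\mu$ be the induced measure of their exit times and exit points.
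Let $\nu$ be $J$ times the image of $dS\,dl$ under $(x,l)\mapsto(T^a_l(N(x)),x)$.
At an $a$-regular pair, $\rho/J$ is the density of the states that survive until time $a$, evaluated at $\varphi_{s,a}(x)$.
On these pairs, the two sides of \eqref{eqn:flux} are therefore $(\rho/J)\mu$ and $(\rho/J)\nu$.

Both $\mu$ and $\nu$ are locally finite.
Hence it suffices to prove
\begin{align}
\max\{\mu(K),\nu(K)\}\le\min\{\mu(O),\nu(O)\} \label{eqn:KO}
\end{align}
for each compact set $K$ of $a$-regular pairs and each relatively compact open neighborhood $O$ of $K$ in $(a,\infty)\times\G$, outside a null set of noise paths that does not depend on $K$ or $O$.

\emph{Step 3: One time step.}
Let $\Delta$ tend to zero along the powers of $1/2$, and put $s_i=a+i\Delta$.
To a triple $(i,x,l)$ with $x\in\G$ and $l\in\Re$, associate
\begin{align*}
\ell(u)=l-N(x)\cdot(W_u-W_a),\qquad \gamma_u=\varphi_{s_i,u}\bigl(x-\ell(s_i)N(x)\bigr).
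\end{align*}
Call the triple \emph{near} if $|\ell(s_i)|\le\Delta^{0.47}$ and some $(\bar s,\bar x)\in K$ satisfies $\bar s\in(s_i,s_{i+1}]$ and $|x-\bar x|\le\Delta^{0.47}$.

For a near triple, both $|\gamma_u-\varphi_{\bar s,u}(\bar x)|$ and $|\ell(u)-N(\bar x)\cdot(W_{\bar s}-W_u)|$ are $O(\Delta^{0.47})$ on $[a,\bar s]$.
For $u\le\bar s-\Delta^{2/3}$, the margin in \eqref{eqn:regular} is at least $\Delta^{4/9}$, which is larger.
For later $u$ up to $s_{i+1}$, the right side of \eqref{eqn:taylor} with $v=s_i$ is $O(\Delta^{0.64})$.
Thus, for small $\Delta$ and all near triples,
\begin{align}
&\gamma_u\in\X\ \text{ and }\ \ell(u)>0, && a\le u\le\bar s-\Delta^{2/3},\label{eqn:early}\\
&|h(\gamma_u)-\ell(u)|<\Delta^{0.6}, && \bar s-\Delta^{2/3}\le u\le s_{i+1}.\label{eqn:late}
\end{align}
Call a near triple \emph{exceptional} if $|\min_{[a,s_m]}\ell|\le\Delta^{0.6}$ for $m=i$ or $m=i+1$.
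For every other near triple, \eqref{eqn:early} and \eqref{eqn:late} show that
\begin{align}
\gamma\text{, started at time $a$, first leaves $\X$ during }(s_i,s_{i+1}]
\iff T^a_l(N(x))\in(s_i,s_{i+1}]. \label{eqn:equiv}
\end{align}

An exceptional triple has $D^a_{s_m}(N(x))\le2\Delta^{0.47}$, and its level $l$ lies in an interval of length $2\Delta^{0.6}$ determined by $m$ and $x$.
Also $m\ge1$ for small $\Delta$.
If the integer $H$ bounds the times in $K$, then the total $dS\,dl$ measure of the exceptional triples is at most
\begin{align}
4\Delta^{0.6}\int_\G\#\{1\le m\le(H+1)/\Delta:\ D^a_{s_m}(N(x))\le2\Delta^{0.47}\}\,dS(x). \label{eqn:error}
\end{align}
The reflection principle gives $\Prob(D^a_{s_m}(\theta)\le\delta)\le\delta/\sqrt{m\Delta}$.
The expectation of \eqref{eqn:error} is therefore $O(\Delta^{0.6+0.47-1})$, which is summable along our sequence.
Almost surely, \eqref{eqn:error} tends to zero for all $a$ and $H$.

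\emph{Step 4: Summation.}
Let $A_\Delta$ be the set of near, nonexceptional triples for which both statements in \eqref{eqn:equiv} hold, and let
\begin{align*}
m_\Delta=\sum_i\iint\one_{A_\Delta}(i,x,l)\,J(s_i,x)\,dS(x)\,dl.
\end{align*}
For fixed $i$, the tubular neighborhood theorem shows that $(x,l)\mapsto\gamma_a$ is injective on near triples, with Jacobian $(1+o(1))J(s_i,x)$ uniformly.

By H\"older continuity, every flow line whose exit pair lies in $K$ comes from a near triple with its exit time in $(s_i,s_{i+1}]$.
Likewise, every $(x,l)$ with $(T^a_l(N(x)),x)\in K$ gives a near triple.
Hence $\mu(K)$ and $\nu(K)$ are at most $(1+o(1))m_\Delta+o(1)$.
Conversely, for a triple in $A_\Delta$ and small $\Delta$, the exit pair of $\gamma$ and the pair $(T^a_l(N(x)),x)$ both lie in $O$, and each of them determines $i$.
Hence $m_\Delta\le(1+o(1))\min\{\mu(O),\nu(O)\}$, which shows \eqref{eqn:KO}.
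\end{proof}

The average of \eqref{eqn:flux} over $W$ is the outgoing flux of the first sojourn, written $(Y\cdot N)\,dS\,dt$ in~\cite{KL}.
Before averaging, mass crosses the guard at $x$ only at the $N(x)$-records of the noise.
The drift and the initial density enter only through the weight $\rho$.

\subsection{Angular Resolution of a Record}

Next, we quantify how well a record determines its direction.
For the process $V$ of \eqref{eqn:williams}, let $\kappa$ be the first time at which $|V|=1$, and put
\begin{align*}
\hat D_v(\theta')=\max_{0\le w\le v}(-\theta'\cdot V_w).
\end{align*}
Under \eqref{eqn:williams}, $D^a_T(\theta')$ corresponds to $\hat D_{\Lambda_l}(\theta')$.

\begin{lemma}\label{lem:angle}
Almost surely, $T^a_l(\theta)$ is a record in no direction other than $\theta$, and a fixed time is a record in no direction.
If $\theta'$ makes an angle $\alpha\le\pi/2$ with $\theta$, then
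\begin{align}
\Prob(\hat D_\kappa(\theta')\le\delta)&\ge(\delta/2)^{\alpha}, && 0<\delta\le1,\label{eqn:lower}\\
\Prob(\hat D_{\Lambda_l}(\theta')\le\delta)&\le C(\delta/l)^{\alpha/(2\pi)}, && \delta,l>0,\label{eqn:upper}
\end{align}
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
The probability that $V_v$ lies in a given nonempty open cone inside $\{y:\theta\cdot y>0\}$ is positive and independent of $v$.
By Blumenthal's zero-one law, $V$ enters each member of a countable base of such cones at arbitrarily small times.
For $\theta'\ne\theta$, one of these cones lies in $\{y:\theta'\cdot y<0\}$.
This proves the first assertion, and the same argument with a Wiener process in place of $V$ treats a fixed time.

For the estimates, we use the usual martingales of a half-plane excursion, as in~\cite{Vir}.
The case $\alpha=0$ is trivial.
Otherwise, write $\theta'=\cos\alpha\,\theta-\sin\alpha\,\mathbf e$ with a unit vector $\mathbf e\perp\theta$.
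For $d>0$ and $\beta>1$, put
\begin{align*}
\omega=d-\mathbf e\cdot B+\mathrm iR,\qquad \phi=\arg\omega,\qquad
\Psi=\frac{\operatorname{Im}\omega^\beta}{R}=|\omega|^{\beta-1}\frac{\sin\beta\phi}{\sin\phi}.
\end{align*}
The generator of $(\mathbf e\cdot B,R)$ annihilates a harmonic function divided by $R$.
Thus $\Psi$ is a continuous local martingale started at $\beta d^{\beta-1}$.
Let $\chi$ be the first time at which $\phi=\pi-\alpha$, or equivalently $-\theta'\cdot V=d\sin\alpha$.

For \eqref{eqn:lower}, take $d=\delta$ and $\beta=\pi/(\pi-\alpha)$.
Up to time $\min\{\chi,\kappa\}$ we have $0\le\Psi\le\beta2^{\beta-1}$, and $\Psi$ vanishes at $\chi$.
Optional stopping gives $\Prob(\kappa<\chi)\ge(\delta/2)^{\beta-1}\ge(\delta/2)^\alpha$.

For \eqref{eqn:upper}, take $d=2\delta/\sin\alpha$ and $\beta=1+\alpha/(2\pi)$.
Up to time $\chi$ we have $\phi\le\beta\phi\le(\pi+\phi)/2$, so $\sin\beta\phi\ge\frac12\sin\phi$ and $\Psi\ge\frac12R^{\beta-1}$.
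On the event in \eqref{eqn:upper}, $R$ reaches $l$ before $\chi$.
By the maximal inequality, this has probability at most $2\beta(d/l)^{\beta-1}$.
Since $(2/\sin\alpha)^{\alpha/(2\pi)}$ is bounded, \eqref{eqn:upper} follows.
\end{proof}

At spatial resolution $2^{-j}$, a record thus separates directions at angles of order $1/j$.
This accounts for the two scales in \eqref{eqn:series}.

\section{Recovery of the Reset Time}

In this section, we show that the series \eqref{eqn:series} decides whether a reset leaves a detectable mark on the flow line that follows it.

\subsection{Reset Potential}

Fix modes $q\ne r$, and write $n=n_r$.
For $d\in\Re$ and $y\in\Re^n$, let
\begin{align*}
g(d,y)=\int_0^\infty e^{-v}(2\pi v)^{-(n+1)/2}\exp\Bigl(-\frac{d^2+|y|^2/\sigma_r^2}{2v}\Bigr)dv,
\end{align*}
which is the resolvent kernel of the Wiener process in $\Re^{n+1}$ at the point $(d,y/\sigma_r)$.
For rational $a\ge0$ and $s\ge a$, define the \emph{reset potential}
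\begin{align}
Z^a_{qr}(s,y)=\int_{\G_{qr}}g\bigl(D^a_s(N(x)),\,y-\Phi(x)\bigr)\,dS(x). \label{eqn:Z}
\end{align}
Here and below, $D$ and $T$ are computed from $W_q$.
Let $\mathcal F_u$ be generated by $z_0$ and the noise up to time $u$.

\begin{lemma}\label{lem:potential}
(a) Fix $u\ge0$, and let $y\in\Re^n$ be $\mathcal F_u$-measurable.
Almost surely, $s\mapsto Z^a_{qr}(s,\varphi^r_{u,s}(y))$ is bounded on compact subsets of $(u,\infty)\cap[a,\infty)$.

(b) Fix $l>0$ and $x\in\G_{qr}$ with $\Sigma(x)=\infty$.
Almost surely, $Z^a_{qr}\bigl(T^a_l(N(x)),\Phi(x)\bigr)=\infty$.
\end{lemma}

\begin{proof}
(a) Fix $[s_0,t]\subset(u,\infty)\cap[a,\infty)$, and put $y_s=\varphi^r_{u,s}(y)$.
By Girsanov's theorem, under an equivalent measure $(y_s-y)/\sigma_r$ is a Wiener process on $[u,t]$, independent of $\mathcal F_u$ and $W_q$.
By L\'evy's theorem, $D^a_s(N(x))$ is a reflected Wiener process.
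The kernel $g$ is $1$-excessive and even in $d$, and $\min\{g,m\}$ is continuous for each $m>0$.
Hence
\begin{align*}
e^{-s}\int_{\G_{qr}}\min\bigl\{g(D^a_s(N(x)),y_s-\Phi(x)),\,m\bigr\}\,dS(x)
\end{align*}
is a continuous nonnegative supermartingale on $[s_0,t]$.
Its expectation at $s_0$ is bounded independently of $m$, because $y_{s_0}$ has a bounded density and $g(d,\cdot)\le g(0,\cdot)\in L^1(\Re^n)$.
The maximal inequality and the limit $m\to\infty$ give (a).

(b) Splitting the integral that defines $g$ at the points $4^{-j}$ yields
\begin{align*}
g(d,y)\ge c\sum_{j\ge1}2^{j(n-1)}\,\one\{|d|\le2^{-j},\ |y|\le2^{-j}\}.
\end{align*}
By \eqref{eqn:williams} with $\theta=N(x)$, it suffices to show that $I(\Lambda_l)=\infty$, where
\begin{align*}
I(v)=\sum_{j\ge1}2^{j(n-1)}\int_{U_j(x)}\one\{\hat D_v(N(x'))\le2^{-j}\}\,dS(x').
\end{align*}
If $0<v<v'$, then $R$ has a positive minimum on $[v,v']$, so $\hat D_v(\theta')=\hat D_{v'}(\theta')$ for all $\theta'$ close enough to $\theta$.
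The event $\{I(v)=\infty\}$ is therefore the same for all $v>0$.
By Blumenthal's law, it has probability zero or one.

For $x'\in U_j(x)$, the angle between $N(x')$ and $\theta$ is at most $\min\{2/j,\pi/3\}$.
By \eqref{eqn:lower}, each indicator in $I(\kappa)$ has expectation at least $1/16$.
If the event $A=\{I(\kappa)\le m\}$ had probability above $15/16$ for some $m$, then
\begin{align*}
m\ge\E[I(\kappa)\one_A]\ge(\Prob(A)-15/16)\,\Sigma(x)=\infty.
\end{align*}
Thus $I(\kappa)=\infty$ with positive probability, and hence almost surely.
\end{proof}

The flux formula carries these properties of records over to the actual resets.

\begin{lemma}\label{lem:typical}
Fix an $S$-null subset of each guard and any initial distribution.
Almost surely, every reset $(\tau_k,\xi_k)$, with $\xi_k\in\G_{qr}$ say, has the following properties:
\begin{enumerate}
\item $\xi_k$ lies outside the null set;
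\item $\tau_k$ is an $N(\xi_k)$-record of $W_q$, and it is not a record in any other direction or of any other $W_{q'}$;
\item if $\Sigma(\xi_k)=\infty$, then $Z^a_{qr}(\tau_k,\Phi(\xi_k))=\infty$ for some rational $a<\tau_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
These properties involve only the guard point and the increments of $W$ in an arbitrarily short interval before the reset.
For the third one, this is because $Z^a_{qr}$ increases with $a$.
By Lemmas~\ref{lem:angle} and~\ref{lem:potential}(b), the independence of the noises, and Fubini's theorem, they hold almost surely at $L^{N(x)}(ds)\,dS(x)$-almost every pair $(s,x)$.

Each sojourn contains two rational times $u<u'$.
On $\{u<\zeta,\ q_u=q\}$, the point $\varphi^q_{u,u'}(x_u)$ has a density, and it is independent of the increments of $W$ after $u'$.
Applying Theorem~\ref{thm:flux} with time origin $u'$, for all rational $u<u'$, proves the lemma.
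\end{proof}

We now define a detector that runs the flow line backward until a potential blows up.
For $t>0$ and $y\in\Re^{n_r}$, let
\begin{align*}
\hat\tau(t,y,r)=\inf\Bigl\{u\in(0,t):\ \sup_{\max\{u,a\}\le s\le t}Z^a_{qr}(s,\varphi^r_{t,s}(y))<\infty\ \text{ for all $q\ne r$ and rational $a<t$}\Bigr\},
\end{align*}
with $\inf\emptyset=t$.
The potentials are lower semicontinuous, so the suprema may be taken over rational times, and $\hat\tau$ is a Borel function of $(t,y,W)$.

Apply Lemma~\ref{lem:potential}(a) at all rational times, together with Lemma~\ref{lem:typical}.
Almost surely, whenever $t\in[\tau_k,\tau_{k+1}]$ and $(y,r)$ is the position at time $t$ of the flow line of that sojourn,
\begin{align}
\hat\tau(t,y,r)=\tau_k,\qquad\text{provided that $k=0$ or $\Sigma(\xi_k)=\infty$}. \label{eqn:detector}
\end{align}

\subsection{Dichotomy for a Single Reset}

For fixed $t>0$, let $\Omega_1$ be the event that $t<\zeta$ and exactly one reset occurs in $[0,t]$.

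\begin{theorem}\label{thm:time}
Consider the system in Section II, and let $z_0$ have a density.

(a) On $\Omega_1\cap\{\Sigma(\xi_1)=\infty\}$, the time $\tau_1$ is almost surely a Borel function of $(z_t,W)$.
The conditional law of $z_t$ given $W$, restricted to this event, is almost surely singular with respect to Lebesgue measure.

(b) On $\Omega_1\cap\{\Sigma(\xi_1)<\infty\}$, every Borel function of $(z_t,W)$ almost surely differs from $\tau_1$.
The conditional law of $z_t$ given $W$, restricted to this event, almost surely has a density.
\end{theorem}

\begin{proof}
(a) By \eqref{eqn:detector}, $\hat\tau(t,z_t)=\tau_1>0$ on this event.
On the other hand, $\varphi^r_{0,t}$ is a diffeomorphism, so Lemma~\ref{lem:potential}(a) with $u=0$ and Fubini's theorem show that, almost surely, $\hat\tau(t,y,r)=0$ for Lebesgue-almost every $y$.

(b) Fix $q\ne r$, write $n=n_r$, and put $F(s,x)=\varphi^r_{s,t}(\Phi(x))$.
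Then $x_t=F(\tau_1,\xi_1)$ on $\Omega_1\cap\{\xi_1\in\G_{qr}\}$.
The set $\G_{qr}\cap\{\Sigma<\infty\}$ is a countable union of Borel sets $A$ on which $\Sigma$ is bounded and any two normals differ by at most $1$.
For such a set, a rational $a$, and an integer $l_0$, let $\lambda$ be the image of $dS\,dl$ on $A\times(0,l_0]$ under $(x,l)\mapsto(T^a_l(N(x)),x)$, restricted to times at most $t$.
By Theorem~\ref{thm:flux}, it suffices to show that, almost surely, $F_*\lambda$ has a density and
\begin{align}
\lambda\{(s,x):\ s=f(F(s,x))\}=0\quad\text{for every Borel function }f. \label{eqn:goal}
\end{align}

\emph{Step 1: A deterministic energy.}
Let $e_j=(S\otimes S)\{(x,x')\in A^2:\ x'\in U_j(x)\}$.
Since $\Sigma$ is bounded on $A$, we have $\sum_j2^{j(n-1)}e_j<\infty$.
For a small constant $c>0$, define
\begin{align*}
\mathcal E(v)=v^{-n/2}\iint_{A^2}e^{-c|\Phi(x)-\Phi(x')|^2/v}\ v^{c|N(x)-N(x')|}\,dS(x)\,dS(x').
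\end{align*}
Let $4^{-j-1}<v\le4^{-j}$ with $j\ge1$.
Partition $\Re^n\times\Re^{n_q}$ into products of grid cubes of diameters $2^{-j}$ and $1/j$, indexed by $i\in\mathbb Z^{n+n_q}$.
Let $m_i$ be the surface measure of the part of $A$ that $(\Phi,N)$ sends into cell $i$.
On cells $i$ and $i'$, the integrand is at most $Ce^{-c'|i-i'|}$, with constants independent of $j$.
Using $2m_im_{i'}\le m_i^2+m_{i'}^2$ and $\sum_im_i^2\le e_j$, we obtain
\begin{align}
\mathcal E(v)\le C\,2^{jn}e_j. \label{eqn:energy}
\end{align}

\emph{Step 2: Pairs of trajectories.}
Consider $(s,x)$ and $(s',x')$ with $s'=s+v\le t$ and $v>0$.
If $|F(s,x)-F(s',x')|\le\epsilon$, then $|\varphi^r_{s,s'}(\Phi(x))-\Phi(x')|\le C\epsilon$.
For $v\le t$, the transition density of \eqref{eqn:sde} is at most $Cv^{-n/2}e^{-c|y-y'|^2/v}$~\cite{Aro}.
The probability of this event is therefore at most
\begin{align}
C\epsilon^n(v+\epsilon^2)^{-n/2}\exp\Bigl(-\frac{c|\Phi(x)-\Phi(x')|^2}{v+\epsilon^2}\Bigr). \label{eqn:gauss}
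\end{align}
This estimate concerns $W_r$ only, while $\lambda$ depends on $W_q$ only.

Now fix $x,x',l$, and put $s=T^a_l(N(x))$ and $D=D^a_s(N(x'))$.
At most one level $l'$ has $T^a_{l'}(N(x'))=s$, so ties are negligible.
The levels first reached after $s$ are those at a height $b>D$ above the current value of $N(x')\cdot W_q$.
By the strong Markov property, the expected $dl'$ measure of the levels with $T^a_{l'}(N(x'))-s\in dv$ is
\begin{align*}
\E\int_D^\infty\frac{b\,e^{-b^2/(2v)}}{\sqrt{2\pi v^3}}\,db\ dv=\frac{\E\,e^{-D^2/(2v)}}{\sqrt{2\pi v}}\,dv.
\end{align*}
If $\alpha$ is the angle between $N(x)$ and $N(x')$, then \eqref{eqn:upper} gives
\begin{align*}
\E\,e^{-D^2/(2v)}=\int_0^\infty e^{-w}\,\Prob(D\le\sqrt{2vw})\,dw\le C(\sqrt v/l)^{\alpha/(2\pi)}.
\end{align*}
For $v\le1$, the integral of this bound over $l\in(0,l_0]$ is at most $Cv^{c|N(x)-N(x')|}$.
Combining this with \eqref{eqn:gauss} and \eqref{eqn:energy}, we find, for $\epsilon^2\le\delta\le1/8$,
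\begin{align}
\epsilon^{-n}\,\E\,(\lambda\otimes\lambda)\{|s-s'|\le\delta,\ |F(s,x)-F(s',x')|\le\epsilon\}
&\le C\int_0^\delta v^{-1/2}\,\mathcal E(v+\epsilon^2)\,dv\nonumber\\
&\le C\sum_{j:\,4^{-j}\le8\delta}2^{j(n-1)}e_j. \label{eqn:pairs}
\end{align}
The last expression does not depend on $\epsilon$, and it tends to zero with $\delta$.

\emph{Step 3: Densities.}
Partition $[0,t]$ into finitely many intervals $I_i$ of length at most $\delta$, and let $\lambda_i$ be the restriction of $\lambda$ to times in $I_i$.
The average of $F_*\lambda_i$ over balls of radius $\epsilon/2$ has squared $L^2$ norm at most $C\epsilon^{-n}(\lambda_i\otimes\lambda_i)\{|F(s,x)-F(s',x')|\le\epsilon\}$.
Let $\epsilon\to0$.
By Fatou's lemma and weak compactness in $L^2$, each $F_*\lambda_i$ almost surely has a density $p_i$, and $\E\sum_i\|p_i\|_2^2$ is bounded by a constant multiple of \eqref{eqn:pairs}.
In particular, $F_*\lambda$ has a density.

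Along a suitable sequence $\delta\to0$, we have $\sum_i\|p_i\|_2^2\to0$ almost surely.
For every ball $O\subset\Re^n$ and every Borel $f$, the Cauchy--Schwarz inequality gives
\begin{align*}
\lambda\{F\in O,\ s=f(F)\}\le\sum_i\int_{O\cap f^{-1}(I_i)}p_i\,dy\le|O|^{1/2}\Bigl(\sum_i\|p_i\|_2^2\Bigr)^{1/2},
\end{align*}
which shows \eqref{eqn:goal}.
\end{proof}

The density of the hybrid Fokker--Planck equation is the average over $W$ of the conditional laws of $z_t$.
Theorem~\ref{thm:time} gives the Lebesgue decomposition of these laws after one reset.
The singular part is exactly the part that retains the reset time.

\section{Pathwise Invertibility with Dimension Change}

We now combine the recovery of the reset time with the recovery of the normal.

\subsection{Invertibility Criterion}

\begin{theorem}\label{thm:main}
For the system in Section II, the following are equivalent.

(a) The system is pathwise invertible.

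(b) For some $t>0$ and some initial density that is positive everywhere in every mode, $z_0$ is a Borel function of $(z_t,W)$ almost surely on $\{t<\zeta\}$.

(c) Each guard $\G_q$ has a Borel subset of full surface measure on which $x\mapsto(\Phi(x),N(x))$ is injective and $\Sigma(x)=\infty$.
\end{theorem}

\begin{proof}
It is clear that (a) implies (b).

Assume (c).
The inverse of $(\Phi,N)$ on the given subset of $\G_q$ is Borel by the Lusin--Souslin theorem~\cite[Cor.~15.2]{Kec}.
Starting from $(t,y,r)=(t,x_t,q_t)$, perform the following steps.
\begin{enumerate}
\item Compute $s=\hat\tau(t,y,r)$. If $s=0$, return $(\varphi^r_{t,0}(y),r)$.
\item Otherwise, find the mode $q$ and the direction $\theta$ for which $s$ is a $\theta$-record of $W_q$.
\item Find the point $x$ of the given subset of $\G_q$ with $\Phi(x)=(\varphi^r_{t,s}(y),r)$ and $N(x)=\theta$. Repeat with $(s,x,q)$ in place of $(t,y,r)$.
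\end{enumerate}
The second step is Borel, since $q$ and $\theta$ can be read from the countable list of cones that each reversed noise enters at arbitrarily small times, as in Lemma~\ref{lem:angle}.
If a step fails or the procedure does not end, return a fixed state.

By \eqref{eqn:detector} and Lemma~\ref{lem:typical}, for any initial distribution, each pass almost surely recovers the time, the mode of origin, and the guard point of the preceding reset.
On $\{t<\zeta\}$ there are finitely many resets, after which the first step returns $z_0$.
This proves (a).

Finally, assume (b).
For $x\in\G_{qr}$, call $(W,s)$ \emph{admissible for $x$} if $s<t$, $\rho(s,x)>0$, and $\varphi^r_{s,u}(\Phi(x))\in\X_r$ for all $u\in[s,t]$.
Here $\rho$ is the weight of Theorem~\ref{thm:flux} in mode $q$.
We claim that if $x,x'\in\G_{qr}$ have the same image under $\Phi$ and the same normal $\theta$, then the pairs admissible for both have positive $\Prob(dW)L^\theta(ds)$ measure.

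To see this, take $s=T^0_l(\theta)$.
As $l\to0$, we have $\Lambda_l\to0$.
By \eqref{eqn:williams} and \eqref{eqn:DE}, with probability tending to one, $s$ is as small as we wish and
\begin{align*}
\theta\cdot(W_q(s)-W_q(u))\ge(s-u)^{2/3},\qquad|W_q(s)-W_q(u)|\le(s-u)^{0.48},\qquad0\le u\le s.
\end{align*}
By \eqref{eqn:taylor}, the backward flow lines from $(s,x)$ and $(s,x')$ then stay in $\X_q$.
Both weights are positive, since the initial density is.
Given $W_q$, the flow line from $(s,\Phi(x))$ stays in the open set $\X_r$ until time $t$ with positive probability, by Girsanov's theorem.
Integrating over small $l$ proves the claim.

Taking $x'=x$ and using Theorem~\ref{thm:flux}, we see that $\Prob(\Omega_1\cap\{\xi_1\in A\})>0$ whenever $S(A)>0$.
Under (b), the pair $(\tau_1,\xi_1)$ is a Borel function of $(z_t,W)$ on $\Omega_1$.
Theorem~\ref{thm:time}(b) therefore forces $\Sigma=\infty$ almost everywhere.

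Moreover, on $\Omega_1$ the state $z_t$ is a function of $(\tau_1,\Phi(\xi_1),W)$.
Hence $\xi_1=f(\tau_1,\Phi(\xi_1),W)$ almost surely on $\Omega_1$, for some Borel $f$.
By Theorem~\ref{thm:flux} and Fubini's theorem, every $x$ in a Borel subset of $\G_q$ of full measure satisfies
\begin{align*}
x=f(s,\Phi(x),W)\quad\text{for $\Prob(dW)L^{N(x)}(ds)$-almost every pair admissible for $x$}.
\end{align*}
If two such points have the same value of $(\Phi,N)$, the claim provides one pair $(W,s)$ at which both identities hold.
The two points then coincide, which shows (c).
\end{proof}

Condition (c) is purely geometric.
When it holds, the system is invertible for all admissible drifts and all $\sigma_q>0$, however small.
The reconstruction uses the noise only up to time $t$.
It requires exact data, and we make no claim about its stability under measurement error.

\subsection{Special Cases}

The series can be evaluated for the common types of reset.

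\emph{(i) Source densities.}
For Lebesgue-almost every $y\in\Re^{n_r}$, the finite measure $\Phi_*S$ gives mass $O(2^{-jn_r})$ to the ball of radius $2^{-j}$ about $y$.
Hence $\Sigma(x)<\infty$ unless $\Phi(x)$ lies in a fixed Lebesgue-null set.
In an invertible system, every measure $\Phi_*S$, and thus every source measure of~\cite{KL}, must be singular.

\emph{(ii) Smooth resets.}
Let $\G_{qr}$ be open and relatively compact in a smooth hypersurface on which $\Phi$ is smooth with constant rank $m$, and $(\Phi,N)$ has constant rank $m+k$.
The closure of $\G_{qr}$ is covered by finitely many charts whose coordinates include $m$ components of $\Phi$ and $k$ components of $N$.
In each chart, $\Phi$ depends on the first $m$ coordinates only, and $N$ on the first $m+k$.
It follows that $S(U_j(x))\asymp2^{-jm}j^{-k}$, so
\begin{align*}
\Sigma(x)\asymp\sum_{j\ge1}2^{j(n_r-m-1)}j^{-k}.
\end{align*}
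The series diverges exactly when the codimension $n_r-m$ of the reset image is at least two, or when it is one and $k\le1$.
Injectivity off a null set forces $m+k=n_q-1$.
Thus such a reset satisfies (c) if and only if $(\Phi,N)$ is injective off a null set and
\begin{align}
n_r\ge m+2,\qquad\text{or}\qquad n_r=m+1\ \text{ and }\ n_q\le n_r+1. \label{eqn:smooth}
\end{align}

\emph{(iii) Dimension-preserving embeddings.}
If $n_r=n_q$ and $\Phi$ is an embedding in (ii), then (c) holds.
By Theorem~\ref{thm:time}(a), even this classical type of reset turns a density into a singular conditional law.

\emph{(iv) Flat guards.}
Where $N$ is constant, (c) requires $\Phi$ itself to be injective off a null set.
The noise restores nothing that the reset identifies along a flat face.

\emph{(v) Resets to a point.}
Let $\G_q$ be the whole boundary of a bounded smooth convex domain with positive Gaussian curvature, or of a bounded interval, and let $\Phi$ be constant.
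Then $N$ is injective and $m=0$.
By \eqref{eqn:smooth}, condition (c) holds if and only if $n_r\ge2$ or $n_q\le2$.

\section{Example: Coalescing and Splitting Particles}

We apply the criterion to two ways of merging particles.
In both, the drifts and noise intensities are arbitrary within the assumptions of Section II.

\subsection{Merging at the Midpoint}

In the model of~\cite{KL}, two particles in $(0,1)$ are replaced by one at their midpoint when their distance falls to a threshold.
The merged particle splits into a fixed configuration upon reaching $1$.

The splitting reset has $m=0$ and $n_r=2$, so it satisfies (c).
The merging reset produces a source density, so $\Sigma<\infty$ almost everywhere by (i), and the system is not invertible.
For any initial density and on executions whose only reset is a merger, Theorem~\ref{thm:time}(b) shows that no function of the present state and the noise gives the merging time with positive probability.

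\subsection{Merging at a Fixed Point}

Now let Mode~1 describe $n\ge2$ particles on a line, and let Mode~2 describe a single particle:
\begin{align*}
\X_1=\{x\in\Re^n:\ x_1^2+\cdots+x_n^2<1\},\qquad\X_2=(-1,1).
\end{align*}
Both boundaries consist entirely of guards.
On reaching the unit sphere, the particles merge at the origin of $\X_2$.
On reaching either end of $\X_2$, the merged particle splits into a fixed configuration $x^*\in\X_1$.
There is no reflecting boundary, and the successive cycles have independent, identically distributed positive durations, so $\zeta=\infty$.

Both resets are constant maps, and the splitting reset satisfies (c) by (v).
For the merging reset,
\begin{align*}
\Sigma(x)\asymp\sum_{j\ge1}j^{-(n-1)}.
\end{align*}
For two particles the series diverges, and the system is pathwise invertible.
After any number of cycles, the noise and the single coordinate of the merged particle determine both initial positions.
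For three or more particles the series converges, and the system is not invertible.

If $\X_2$ is replaced by the unit disk, with its whole boundary reset to $x^*$, then the system is invertible for every $n$ by (v).
If instead $\X_1$ is replaced by a cube, with its open faces as the guard, then it is invertible for no $n\ge2$ by (iv).

\section{Conclusions}

This paper characterized pathwise invertibility for stochastic hybrid systems with independent additive isotropic noises, smooth guards, and Borel resets into the interior of another mode, up to the first reflection or Zeno time.
Conditional on the noise, probability crosses a guard only at record times, which encode the normal at the point of contact.
A series built from the reset map and the Gauss map decides whether these times remain visible after the reset.
As a result, a reset that collapses a curved guard to one point can preserve the entire past, while a reset that produces a source density cannot.

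Open questions include the accuracy of reconstruction from sampled noise, the effect of reflecting boundaries, and resets within one mode, where the same noise acts before and after the jump.

\end{document}
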